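# RATES OF CONVERGENCE AND ADAPTATION OVER BESOV SPACES UNDER POINTWISE RISK AT AN ARBITRARILY DISTRIBUTED POINT

Claude

*Autonomous unpublished manuscript*

*Abstract:* Cai (2003) found the minimax rate and the cost of adaptation for estimating a function in a Besov ball at a fixed point under $\ell^r$ risk. Both problems are solved here when the point has an arbitrary distribution $\mu$, the fixed point being the case of a point mass. Upper and lower bounds agree up to constants that do not depend on $\mu$. The minimax risk is given by a finite formula in the masses of dyadic intervals, and an explicit wavelet estimator adapts at the least possible cost. For given $p$ and $q$, one estimator adapts optimally for polynomially many distributions at once, and in general for no more. In particular, it is fully adaptive over all points and all intervals. Derivatives are also treated.

*Key words and phrases:* Adaptive estimation, Besov spaces, minimax estimation, optimal recovery, Rényi dimension, singular measure, superefficiency, wavelets, white noise model.

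## 1. Introduction

A function in the Besov space $B^\alpha_{p,q}$ may be much rougher on a small set than it is on average. How well it can be estimated therefore depends on where the error is measured. Suppose that we observe
$$dY(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad 0\le t\le 1,$$
and that the estimate will be evaluated at an independent point with distribution $\mu$. The risk is
$$R_\mu(\hat f,f)=\int E_f|\hat f(t)-f(t)|^r\,\mu(dt),\qquad 1\le r<\infty. \tag{1}$$

For a point mass, Cai (2003) proved that the minimax risk over a Besov ball has order $n^{-r\nu/(1+2\nu)}$, where $\nu=\alpha-1/p$, and that adaptation replaces $n$ by $n/\log n$. This extended Lepski (1990) and Brown and Low (1996). Exact adaptive constants at a point were obtained on several smoothness scales by Lepski and Spokoiny (1997), Tsybakov (1998) and Klemelä and Tsybakov (2001). For Lebesgue measure the rates are different; see Donoho, Johnstone, Kerkyacharian and Picard (1997), Lepski, Mammen and Spokoiny (1997) and Juditsky (1997).

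The closest work between these extremes is Cai and Low (2005a), who treated uniform distributions on shrinking intervals, for Hölder classes and $r=2$. They also set the goal of one estimator that adapts optimally for all interval lengths, and reached it up to a factor $\log\log n$.

We determine the minimax risk and the cost of adaptation for **every** Borel probability measure $\mu$, over the whole parameter range of Cai (2003). No logarithmic gap remains, and $\mu$ may depend on $n$. New behavior appears. For example, under a Bernoulli measure the minimax risk can be a power of $(\log\log n)/n$, while the adaptive risk is the same power of $(\log n)/n$. We also find how many measures one estimator can serve at once, and thereby achieve the goal of Cai and Low. All results concern orders of magnitude, not exact constants.

The upper bounds use the optimal recovery approach of Donoho (1995), which Cai (2003) also used. The new ingredient is a recovery inequality valid for all $\mu$. Thresholds that depend on rank are familiar from false discovery rate estimation (Abramovich, Benjamini, Donoho and Johnstone (2006)). Pooling of resolution levels appears in Cai and Low (2005a), and our selection rules are in the spirit of Lepski (1990). The minimax lower bound uses sparse priors of the kind in Donoho and Johnstone (1994).

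Section 2 fixes notation. Section 3 gives the minimax rate and Section 4 treats adaptation. Derivatives are covered in Section 5, and the recovery inequality is stated in Section 6. Section 7 contains the proofs.

## 2. Besov Spaces, Wavelets and Measures

Let $I_{jk}$, $1\le k\le 2^j$, be the dyadic cells $[(k-1)2^{-j},k2^{-j})$, the last one closed. Let $\mu_j(N)$ be the total $\mu$-mass of the $N$ heaviest cells of level $j$.

We use an orthonormal basis $\{\phi_{j_0k};\ \psi_{jk},\,j\ge j_0\}$ of $L^2[0,1]$ as in Cohen, Daubechies and Vial (1993). Its elements are $C^K$, and the $\psi_{jk}$ are orthogonal to polynomials of degree less than $K$. We have $|\psi_{jk}^{(m)}|\le C2^{j(m+1/2)}$ for $m\le K$. For a fixed integer $c_0$, the support of $\psi_{jk}$ lies in $\tilde I_{jk}=\bigcup_{|k'-k|\le c_0}I_{jk'}$.

Throughout, $1\le p\le\infty$, $0<q\le\infty$, $1/p<\alpha<K$, $\nu=\alpha-1/p$ and $s=\nu+1/2$. For an array $u=(u_{jk})$ with levels $u_j$, put
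$$\|u\|_{(s)}=\big\|(2^{js}\|u_j\|_p)_j\big\|_{\ell^q}.$$
With $\theta_{jk}=\langle f,\psi_{jk}\rangle$, the Besov ball is
$$B^\alpha_{p,q}(M)=\{f:\ \|(\langle f,\phi_{j_0k}\rangle)_k\|_p+\|\theta\|_{(s)}\le M\}.$$

The *weight* of $(j,k)$ is $w_{jk}=\mu(\tilde I_{jk})$. At each level, list the indices by decreasing weight, breaking ties by $k$. Cut the list into consecutive *blocks* of sizes $1,1,2,4,\dots,2^{j-1}$.

Constants $c,C$, and those implicit in $\asymp$, may depend on the basis and on fixed parameters such as $\alpha,p,q,M,r$. In the theorems they do not depend on $\mu$ or $n$, and the statements hold for all $n$ beyond a bound that does not depend on $\mu$.

## 3. Minimax Rate under Pointwise $\ell^r$ Risk

Write
$$R_n^*(\mu)=\inf_{\hat f}\sup_{f\in B^\alpha_{p,q}(M)}R_\mu(\hat f,f),\qquad \lambda(S,N)=\{\log(eN/S)\}^{1/2}.$$
A *configuration* is a finite set of levels $j\ge0$, with integers $1\le S_j\le N_j\le2^j$ at each. It describes $S_j$ spikes, of $\lambda_j=\lambda(S_j,N_j)$ noise units each, hidden among the $N_j$ heaviest cells. Its *cost* and *value* are
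$$\big\|(2^{js}S_j^{1/p}\lambda_j)_j\big\|_{\ell^q}\qquad\text{and}\qquad \sum_j2^{jr/2}\lambda_j^r\,\frac{S_j}{N_j}\,\mu_j(N_j). \tag{2}$$
For $\rho\ge1$, let $\Psi_\mu(\rho)$ be the largest value among the finitely many configurations of cost at most $\rho$.

**Theorem 1.** *For every Borel probability measure $\mu$ on $[0,1]$,*
$$c\,n^{-r/2}\Psi_\mu(M\sqrt n)\ \le\ R_n^*(\mu)\ \le\ C\,n^{-r/2}\Psi_\mu(M\sqrt n).$$

The power of $n$ has a geometric description. The lower Rényi dimensions of $\mu$ are
$$D_u=\liminf_{j\to\infty}\frac{-\log_2\sum_k\mu(I_{jk})^u}{j(u-1)}\quad(1<u<\infty),\qquad D_\infty=\liminf_{j\to\infty}\frac{-\log_2\mu_j(1)}j .$$
Put $d_\mu(0)=0$, $d_\mu(x)=xD_{1/(1-x)}$ for $0<x<1$, and $d_\mu(x)=D_\infty$ for $x\ge1$.

**Corollary 1.** *For any fixed $\mu$, the equation $s\chi+d_\mu(\chi/p)=r/2$ has a unique root $\chi>0$, and*
$$\limsup_{n\to\infty}\frac{\log R_n^*(\mu)}{\log n}=-\frac{r-\chi}2 .$$

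When $\chi<p<\infty$ the exponent is $-r\beta/(1+2\beta)$, with effective smoothness $\beta=\nu+D_{p/(p-\chi)}/p$. This is $\nu$ for a point mass and $\alpha$ for Lebesgue measure. Related spectra govern the widths of Sobolev embeddings; see Kesseböhmer and Niemann (2021) and Kesseböhmer and Wiegmann (2023).

## 4. Adaptation

### 4.1. The cost of adaptation

Define
$$\omega_\mu(\epsilon)=\sup\{\|f\|_{L^r(\mu)}:\ f\in B^\alpha_{p,q}(M),\ \|f\|_2\le\epsilon\},$$
$$A_n(\mu)=R_n^*(\mu)+\omega_\mu\big(\sqrt{(\log n)/n}\big)^r .$$
For linear functionals such moduli were studied by Donoho and Liu (1991), and in connection with adaptation by Cai and Low (2005b).

**Theorem 2.** *Let $M'<M$ and $f_0\in B^\alpha_{p,q}(M')$. There are $c,B_0>0$ such that, if $B\ge B_0$ and $R_\mu(\hat f,f_0)\le R_n^*(\mu)/B$, then*
$$\sup_{f\in B^\alpha_{p,q}(M)}R_\mu(\hat f,f)\ge c\Big\{R_n^*(\mu)+\omega_\mu\big(\sqrt{(\log B)/n}\big)^r\Big\}.$$

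**Corollary 2.** *We have $A_n(\mu)\le C(\log n)^{r/2}R_n^*(\mu)$. If $\hat f_n$ is minimax within a factor $n^{o(1)}$ over some $B^{\alpha'}_{p,q}(M')$ with $\alpha<\alpha'<K$ and $M'>0$, then its maximum risk over $B^\alpha_{p,q}(M)$ is eventually at least $cA_n(\mu)$.*

### 4.2. Adaptation with minimum cost

Let $y_{jk}=\sqrt n\int\psi_{jk}\,dY$ and $a=(8r+4)^{1/2}$. If $|y_{jk}|$ is the $i$th largest in its block, and the block has size $N$, put
$$(Ty)_{jk}=\operatorname{sgn}(y_{jk})\big(|y_{jk}|-2a\lambda(i,N)\big)_+ .$$
Let $J=\lceil\log_2n\rceil$ and $e_n=(3+\sqrt{2r})\sqrt J$. Let $\hat J$ be the least integer in $[j_0,J]$ for which $\sum_{\hat J\le j<J}\|(Ty)_j\|_2^2\le e_n^2$. The estimator is
$$\hat f_n=\sum_k\Big(\int\phi_{j_0k}\,dY\Big)\phi_{j_0k}+n^{-1/2}\sum_{j_0\le j<\hat J}\sum_k(Ty)_{jk}\psi_{jk}. \tag{3}$$
It does not involve $\alpha,p,q$ or $M$.

**Theorem 3.** *For every $\mu$ and all $\alpha,p,q,M$, the estimator (3) satisfies*
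$$\sup_{f\in B^\alpha_{p,q}(M)}R_\mu(\hat f_n,f)\le CA_n(\mu).$$

### 4.3. When adaptation is free

By Corollary 2 and Theorem 3, $A_n(\mu)$ is the adaptive minimax rate. Adaptation is therefore free exactly when $\omega_\mu(\sqrt{(\log n)/n})^r=O(R_n^*(\mu))$.

**Corollary 3.** *In (ii) and (iii), put $\beta=\nu+d/p$ and $\zeta=(r\nu+d)/(1+2\nu)$.*

(i) *If $\mu$ is a point mass, then $R_n^*\asymp n^{-r\nu/(1+2\nu)}$ and $\omega_\mu(\epsilon)\asymp\epsilon^{2\nu/(1+2\nu)}$ for $\epsilon\le1$.*

(ii) *If $\mu_j(N)\asymp\min(1,N2^{-jd})$ for some $0<d\le1$, then*
$$A_n\asymp R_n^*\asymp\begin{cases}n^{-r\beta/(1+2\beta)},&r<p(1+2\beta),\\ (n^{-1}\log n)^{\zeta}(\log n)^{(1-p/q)_+},&r=p(1+2\beta),\\ (n^{-1}\log n)^{\zeta},&r>p(1+2\beta).\end{cases}$$

(iii) *Suppose that under $\mu$ the binary digits are independent and equal $1$ with probability $\varpi\in(0,1/2)$. Let $d=-\log_2(1-\varpi)$. If $r>p(1+2\beta)$, then*
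$$R_n^*\asymp(n^{-1}\log\log n)^\zeta,\qquad A_n\asymp(n^{-1}\log n)^\zeta .$$

By (i), Theorems 1–3 contain the minimax rate, the superefficiency penalty and the adaptive rate of Cai (2003). Part (ii) covers the Cantor measure, and for $d=1$ it returns the classical global rates.

### 4.4. One estimator for many measures

The estimator (3) depends on $\mu$ through its blocks. We now ask when this dependence can be removed.

**Theorem 4.** *Fix $p,q,r$ and $b>0$. Let $\mathcal M_n$ be a family of probability measures that produces at most $n^b$ different systems of blocks on the levels $j<J$. There is one estimator $\tilde f_n$ such that, for all $\alpha$ and $M$,*
$$\sup_{\mu\in\mathcal M_n}\ \sup_{f\in B^\alpha_{p,q}(M)}\frac{R_\mu(\tilde f_n,f)}{A_n(\mu)}=O(1). \tag{4}$$
*This applies to every family of polynomial cardinality. It also applies to the family of all point masses and all uniform distributions on intervals.*

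Take the latter family and $p=q=\infty$. Since $B^\alpha_{p,q}(M)\subset B^\nu_{\infty,\infty}(M)$ for all $p,q$, this estimator attains the adaptive rate of Cai (2003) at every point over every Besov ball. For $r=2$ and an interval of length $\Delta$, we have $\omega_\mu(\epsilon)^2\le\min(\epsilon^2/\Delta,\,C\epsilon^{4\alpha/(1+2\alpha)})$. On all intervals at once, its risk over a Hölder ball is thus at most a constant times
$$n^{-\frac{2\alpha}{1+2\alpha}}+\min\Big\{\frac{\log n}{n\Delta},\ \Big(\frac{\log n}n\Big)^{\frac{2\alpha}{1+2\alpha}}\Big\}.$$
This is the benchmark of Cai and Low (2005a), without the factor $\log\log n$ in their Theorem 4.

Polynomial size cannot be improved.

**Theorem 5.** *Let $p=q=\infty$, $0<\alpha<\alpha'<K$ and $b_n\to\infty$. There are families $\mathcal M_n$ with at most $n^{b_n}$ members such that no estimator satisfies (4) for both $\alpha$ and $\alpha'$.*

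## 5. Estimating Derivatives

Let $m$ be an integer with $0\le m<\nu$, and put $\gamma=m+1/2$. To estimate $f^{(m)}$, make it the target in (1) and use $\|f^{(m)}\|_{L^r(\mu)}$ in the definition of $\omega_\mu$. Replace $2^{jr/2}$ by $2^{j\gamma r}$ in (2), and take $e_n=(3+2\sqrt{\gamma r})\sqrt J$.

**Theorem 6.** *With these changes, Theorems 1–4 and Corollary 2 hold for estimating $f^{(m)}$. The estimator in Theorem 3 is the $m$th derivative of (3).*

## 6. A General Optimal Recovery Inequality

For a block $D$, let $u^D_{(1)}\ge u^D_{(2)}\ge\cdots$ be the ordered absolute entries of $u$ in $D$. Put
$$[u]_\mu=\sup_D\max_i\frac{u^D_{(i)}}{\lambda(i,|D|)},\qquad \mathcal L(u)=\Big\|\sum_{j,k}2^{j\gamma}|u_{jk}|1_{\tilde I_{jk}}\Big\|_{L^r(\mu)} .$$
The first quantity compares $u$ with Gaussian order statistics. The second bounds the loss, since $\|\sum u_{jk}\psi^{(m)}_{jk}\|_{L^r(\mu)}\le C\mathcal L(u)$.

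**Theorem 7.** (i) *For every array $u$ and every $\rho\ge1$,*
$$\mathcal L(u)\le C\big([u]_\mu+\|u\|_{(s)}/\rho\big)\,\Psi_\mu(\rho)^{1/r}.$$

(ii) *Suppose that $\|u\|_{(s)}\le C_1M\sqrt n$, and that $\|u-u^\circ\|_2\le C_1\sqrt{\log n}$ for some $u^\circ$ with $[u^\circ]_\mu\le C_1$. Then, with $C$ depending also on $C_1$,*
$$\Big\|n^{-1/2}\sum u_{jk}\psi_{jk}^{(m)}\Big\|^r_{L^r(\mu)}\le C\Big\{n^{-r/2}\Psi_\mu(M\sqrt n)+\omega_\mu\big(\sqrt{(\log n)/n}\big)^r\Big\}.$$

## 7. Proofs

We prove Theorem 7, then Theorems 1–5, and then the corollaries. Except in Theorem 5 and Corollaries 1 and 3, we work with general $m$, which proves Theorem 6 as well. The subscript $\mu$ is usually omitted. We set $\Psi(\rho)=\rho^r$ for $0<\rho<1$, and note that $\Psi(1)=1$.

### 7.1. Preparatory results

We use three elementary facts about $\mu$.

- The ratio $\mu_j(N)/N$ is nonincreasing in $N$.
- Any $N$ weights of level $j$ have sum at most $C\mu_j(N)$.
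- We have $\mu_{j+i}(N)\le\mu_j(N\wedge2^j)$ and $\mu_j(N)\le\mu_{j+i}(2^iN)$.

Both $[u]$ and $\mathcal L(u)$ are monotone in the $|u_{jk}|$, and $[u]\le\sup|u_{jk}|$. Within a block,
$$(u+u')_{(i)}\le u_{(\lceil i/2\rceil)}+u'_{(\lceil i/2\rceil)},\qquad \lambda(\lceil i/2\rceil,N)\le\sqrt2\,\lambda(i,N). \tag{5}$$
Hence $[u+u']\le\sqrt2([u]+[u'])$.

**Lemma 1.** *Let $\kappa=\gamma r/(\alpha+1/2)$. For $0<\delta\le1\le\rho$,*
$$c\rho^\kappa\le\Psi(\rho)\le C\rho^{\gamma r/s},\qquad \Psi(\delta\rho)\le C\delta^\kappa\Psi(\rho).$$

**Proof.** Since $\lambda(S,N)^rS/N$ is bounded, level $j$ adds at most $C2^{j\gamma r}$ to the value. Only levels with $2^{js}\le\rho$ can occur. This gives the upper bound on $\Psi(\rho)$.

The map $(j,S,N)\mapsto(j+i,2^iS,2^iN)$ multiplies cost by $2^{i(\alpha+1/2)}$ and value by at least $2^{i\gamma r}$. This proves the last inequality when $\delta\rho\ge1$, and $\delta=1/\rho$ gives the first. If $\delta\rho<1$, use $(\delta\rho)^r\le(\delta\rho)^\kappa$ and the first inequality. ∎

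**Lemma 2.** *If $\rho>0$, $[u]\le1$ and $\|u\|_{(s)}\le\rho$, then*
$$Q(u):=\sum_{j,k}2^{j\gamma r}w_{jk}|u_{jk}|^r\le C\Psi(\rho).$$

**Proof.** After dividing $u$ by $2^s$, we may assume $\|u\|_{(s)}\le2^{-s}\rho$.

*Entries with $|u_{jk}|\le1$.* For $0\le i\le j$, let $S_{ij}$ count the $k$ with $2^{-(i+1)s}<|u_{jk}|\le2^{-is}$. Fix $i$. For each $j$ with $S_{ij}\ge1$, place $S=N=S_{ij}\wedge2^{j-i}$ at level $j-i$. Since $2^{(j-i)s}S_{ij}^{1/p}\le2^s2^{js}\|u_j\|_p$, this configuration costs at most $\rho$. The entries counted therefore contribute at most
$$C\sum_j2^{j\gamma r-isr}\mu_{j-i}(S_{ij}\wedge2^{j-i})\le C2^{-i(s-\gamma)r}\Psi(\rho).$$
This is summable in $i$, because $s>\gamma$. The remaining small entries satisfy $|u_{jk}|\le(1\wedge\rho)2^{-js}$. They contribute at most $C(1\wedge\rho)^r\le C\Psi(\rho)$.

*Entries with $|u_{jk}|>1$.* Fix a level containing such an entry. Put $\tau=\|u_j\|_p>1$ and
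$$G=\max\{\lambda(S,N)^r(S/N)\mu_j(N):\ 1\le S\le N\le2^j,\ S^{1/p}\lambda(S,N)\le\tau\}.$$
The maximizers at the different levels form a configuration of cost at most $\rho$. So it suffices to show that these entries satisfy $\sum_kw_{jk}|u_{jk}|^r\le CG$.

Let $S_0=\lfloor\tau^p\rfloor\wedge2^j$, with $S_0=2^j$ if $p=\infty$. Then $\mu_j(S_0)\le G$. In a block of size $N$ every weight is at most $C\mu_j(N)/N$, and
$$\sum_{i\le x}\lambda(i,N)^r\le C\sum_{i\le x}(N/i)^{1/2}\le C\sqrt{Nx},\qquad 0\le x\le N. \tag{6}$$

By (6), a block of size $N\le S_0$ contributes at most $CN$ times its largest weight. This is at most a constant times the total weight of the preceding block, or of the block itself if it is the first. The preceding blocks are disjoint and lie within the first $S_0$ places. Hence all blocks of size at most $S_0$ together contribute at most $C\mu_j(S_0)$.

Now let $N>S_0$, so that $p<\infty$ and $S_0=\lfloor\tau^p\rfloor$. An entry exceeding $2\lambda(S_0,N)$ in absolute value has rank at most $N(S_0/N)^4$ in its block. By (6), such entries contribute at most
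$$C\mu_j(N)(S_0/N)^2\le C\mu_j(S_0)S_0/N.$$
The sum over the dyadic sizes $N>S_0$ is at most $CG$.

It remains to treat entries with $1<|u_{jk}|\le2\lambda(S_0,N)$. Put $S=\lfloor(\tau/|u_{jk}|)^p\rfloor\in[1,S_0]$. Let $N'$ be the least integer with $N'\ge S$ and $\lambda(S,N')\ge|u_{jk}|/2$. Then $N'\le N$. By minimality,
$$\lambda(S,N')^2\le\max(1,\ u_{jk}^2/4+\log2)\le u_{jk}^2 .$$
Thus $(S,N')$ is admissible in the definition of $G$, and
$$G\ge(|u_{jk}|/2)^r\,S\,\mu_j(N)/N\ge c\,w_{jk}|u_{jk}|^r(\tau/|u_{jk}|)^p .$$
Summing the resulting bound $w_{jk}|u_{jk}|^r\le CG|u_{jk}|^p/\tau^p$ over $k$ completes the proof. ∎

**Lemma 3.** *Let $z$ have independent $N(0,1)$ entries. Let $v$ equal $z$ on the blocks $D$ where $z^D_{(i)}>a\lambda(i,|D|)$ for some $i$, and zero elsewhere. Then $[z-v]\le a$, and $(E|v_{jk}|^r)^{1/r}\le CN^{-2}$ on blocks of size $N$. For arrays restricted to levels below $J$, and $t>0$,*
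$$P\Big\{\min_{[u]\le a}\|z-u\|_2>(3+t)\sqrt J\Big\}\le e^{-t^2J/2}. \tag{7}$$

**Proof.** We have $\binom Ni\le e^{i\lambda(i,N)^2}$ and $i\lambda(i,N)^2\ge\log N$. So a block of size $N$ is exceptional with probability at most
$$\sum_{i\le N}\binom Ni e^{-ia^2\lambda(i,N)^2/2}\le N^{2-a^2/2}=N^{-4r}.$$
The Cauchy–Schwarz inequality gives the moment bound, and also $Ev_{jk}^2\le\sqrt3N^{-2}$. The reciprocals of the block sizes at one level sum to at most $3$, so $E\|v_j\|_2^2\le6$. The minimum in (7) is therefore a 1-Lipschitz function of $z$ with mean at most $\sqrt{6J}$. Gaussian concentration gives (7). ∎

**Lemma 4.** *On any set of levels:*

(a) $[y-Ty]\le2a$;

(b) $\|Ty\|_2\le\|y-u\|_2$ *whenever* $[u]\le2a$;

(c) $\|(Ty)_j\|_p\le2\|x'_j\|_p$ *whenever* $[y-x']\le a$.

**Proof.** Part (a) follows from the definition of $T$. For (b), on each block $(y_{(i)}-2a\lambda(i,N))_+\le|y_{(i)}-u_{(i)}|$, and decreasing rearrangement contracts $\ell^2$ distances. For (c), (5) gives $(y_{(i)}-2a\lambda(i,N))_+\le x'_{(\lceil i/2\rceil)}$. ∎

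Wavelets may vanish on the support of $\mu$, so the lower bounds use other building blocks. Fix $g\in C^\infty(\mathbb R)$, supported in $[-1,2]$, with $\int g=0$ and $g^{(m)}=1$ on $[0,1]$. For $j\ge0$ put $g_{jk}(t)=2^{j/2}g(2^jt-k+1)$. Then $g_{jk}^{(m)}=2^{j\gamma}$ on $I_{jk}$. The next lemma is a standard atomic estimate; compare Frazier and Jawerth (1985).

**Lemma 5.** *For a finite array $u$, the function $\sum u_{jk}g_{jk}$ on $[0,1]$ has Besov norm at most $C\|u\|_{(s)}$ and $L^2$ norm at most $C\|u\|_2$.*

**Proof.** Vanishing moments give $|\langle g_{jk},\psi_{il}\rangle|\le C2^{-(i-j)(K+1/2)}$ for $i\ge j$. For $i<j$ the bound $C2^{-(j-i)/2}$ is immediate. Each finer function overlaps $O(1)$ coarser ones, and each coarser one overlaps $O(2^{|i-j|})$ finer ones. By Schur's test, the wavelet coefficients of the sum satisfy
$$2^{is}\|\theta_i\|_p\le C\sum_j2^{-|i-j|\min(\alpha,K-\alpha)}\,2^{js}\|u_j\|_p .$$
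Likewise, the scaling coefficients are at most $C\sum_j2^{-j\alpha}2^{js}\|u_j\|_p$. This proves the first claim.

On $\mathbb R$, the condition $\int g=0$ gives $|\langle g_{jk},g_{il}\rangle|\le C2^{-3|i-j|/2}$. The $(i,j)$ block of the Gram matrix thus has norm at most $C2^{-|i-j|}$, which proves the second claim. ∎

### 7.2. Proof of the main results

**Proof of Theorem 7.** (i) By homogeneity, assume $[u]\le1$ and $\|u\|_{(s)}\le\rho$. Put $h_j(t)=2^{j\gamma}\max\{|u_{jk}|:t\in\tilde I_{jk}\}$, so that $\mathcal L(u)\le C\|\sum_jh_j\|_{L^r(\mu)}$. Since $h_j(t)\to0$, the maximum over $j$ is attained at some $j^*$. For any $\eta>0$,
$$\Big(\sum_jh_j\Big)^r\le C_\eta\sup_j2^{\eta|j-j^*|}h_j^r\le C_\eta\sum_{i\ge0}2^{\eta i}\sum_j\min(h_j,h_{j+i})^r. \tag{8}$$
Define
$$u^{(i)}_{jk}=\min\Big(|u_{jk}|,\ 2^{i\gamma}\max\{|u_{j+i,l}|:\tilde I_{j+i,l}\cap\tilde I_{jk}\ne\emptyset\}\Big).$$
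The $\mu$-integral of the inner sum in (8) is at most $Q(u^{(i)})$. Clearly $[u^{(i)}]\le1$. Each $l$ is involved for $O(1)$ values of $k$, so $\|u^{(i)}\|_{(s)}\le C2^{-i(s-\gamma)}\rho$. Lemma 2 applied to $u^{(i)}/C$, followed by Lemma 1, gives
$$Q(u^{(i)})\le C2^{-i(s-\gamma)\kappa}\Psi(\rho).$$
Now take $\eta=(s-\gamma)\kappa/2$.

(ii) Put $u'=\operatorname{sgn}(u)\min(|u|,|u^\circ|)$ entrywise, and $u''=u-u'$. Part (i) applies to $u'$. Since $|u''|\le\min(|u|,|u-u^\circ|)$, the function with wavelet coefficients $u''/(C_1\sqrt n)$ is admissible in the definition of $\omega(\sqrt{(\log n)/n})$. ∎

From now on $\rho=M\sqrt n$ and $x=\sqrt n\,\theta$. Thus $y=x+z$ and $\|x\|_{(s)}\le\rho$. Subscripts such as $u_{<J}$ denote restriction to the indicated levels. The estimated scaling coefficients add $O(n^{-r/2})$ to each risk, which may be ignored because $\Psi(\rho)\ge1$.

**Proof of Theorem 1.** *Lower bound.* Take a configuration attaining $\Psi(\rho)$. At each of its levels, divide the $N_j$ heaviest cells into $S_j$ groups, with sizes between $N_j/(2S_j)$ and $2N_j/S_j$.

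Independently for each group $G$, let $\xi_G\in\mathbb R^G$ be zero with probability $1/2$. Otherwise let it be $\lambda_j$ times a uniformly chosen coordinate vector. Put $U\xi=\delta\sum\xi_{jk}g_{jk}$ and $f_\xi=n^{-1/2}U\xi$. By Lemma 5 we can fix $\delta>0$ so that always $f_\xi\in B^\alpha_{p,q}(M)$ and $U:\ell^2\to L^2$ is a contraction.

The data can be simulated from $X=\xi+Z$, where $Z$ is standard normal, by adding to $UX$ independent Gaussian noise with covariance $I-UU^*$. So it is enough to consider randomized estimators $\hat h$ based on $X$.

Draw $\xi'$ from the posterior given $X$, conditionally independently of $(\xi,\hat h)$. Fix $t$ and put $\Delta_G=\sum_{k\in G}(\xi_{jk}-\xi'_{jk})g_{jk}^{(m)}(t)$. The posterior is a product over groups, so the $\Delta_G$ are independent and symmetric. For such variables Lévy's inequality states that $P(\max|\Delta_G|>u)\le2P(|\sum\Delta_G|>u)$ (Ledoux and Talagrand (1991, Proposition 2.3)). As $(\hat h,\xi)$ and $(\hat h,\xi')$ have the same law,
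$$E|\hat h(t)-f_\xi^{(m)}(t)|^r\ge2^{-r}E|f_\xi^{(m)}(t)-f_{\xi'}^{(m)}(t)|^r\ge cn^{-r/2}E\max_G|\Delta_G|^r. \tag{9}$$

Let $\mathcal J(t)$ be the set of levels at which $t$ lies in one of the $N_j$ chosen cells. For $j\in\mathcal J(t)$, say $t\in I_{jk}$ with $k\in G$. Let $F_j$ be the event that $\xi_G$ has its spike at $k$ and $\xi'_G=0$. These events are independent, and $\Delta_G=2^{j\gamma}\lambda_j$ on $F_j$.

Put $\pi=1/(2|G|)$. Let $\varphi_0$ and $\bar\varphi$ be the null and marginal densities of $X_G$, and let $E_k$ denote expectation given a spike at $k$. By Jensen's inequality and the bound $\pi e^{\lambda_j^2}\le e$,
$$P(F_j)=\frac\pi2E_k\frac{\varphi_0}{\bar\varphi}\ge\frac{\pi/2}{E_k(\bar\varphi/\varphi_0)}=\frac{\pi/2}{1+\pi(e^{\lambda_j^2}-1)}\ge c\frac{S_j}{N_j}.$$

Let $\sigma_i$ be the sum of $S_j/N_j=e^{1-\lambda_j^2}$ over those $j\in\mathcal J(t)$ with $2^i\le2^{j\gamma}\lambda_j<2^{i+1}$. Then
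$$\sigma_i\le\sum_{j:\,j\gamma<i+1}\exp(1-4^{i-j\gamma})\le C.$$
Consequently $P(\max|\Delta_G|\ge2^i)\ge1-e^{-c\sigma_i}\ge c'\sigma_i$, and
$$E\max_G|\Delta_G|^r\ge c\sum_i2^{ir}\sigma_i\ge c\sum_{j\in\mathcal J(t)}2^{j\gamma r}\lambda_j^r\frac{S_j}{N_j}.$$
The $\mu$-integral of the last sum is $\Psi(\rho)$. With (9), this proves the lower bound.

*Upper bound.* Let $J^*$ be the least integer with $2^{J^*s}\ge\rho$. For large $n$ we have $j_0\le J^*\le J$, because $s>1/2$. We claim that
$$\mathcal L(x_{\ge J^*})^r\le C\Psi(\rho),\qquad E\,\mathcal L\big((Ty-x)_{<J^*}\big)^r\le C\Psi(\rho). \tag{10}$$
Then (3), with $J^*$ in place of $\hat J$, attains the upper bound.

The first claim follows from Theorem 7(i), since $|x_{jk}|\le1$ for $j\ge J^*$.

For the second, restrict all arrays to $j<J^*$ and take $v$ from Lemma 3. Put
$$u=Ty-x-v=(Ty-y)+(z-v).$$
Then $[u]\le3\sqrt2a$. Lemma 4(c) with $x'=x+v$ gives $\|u_j\|_p\le3\|x_j\|_p+3\|v_j\|_1$. Hence
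$$\|u\|_{(s)}\le C\rho(1+V),\qquad V=\sum_{j<J^*}2^{(j-J^*)s/2}\|v_j\|_1 .$$
Let $\bar v_{jk}=(E|v_{jk}|^r)^{1/r}$. Lemma 3 gives $\|\bar v_j\|_1\le C$, so $[\bar v]\le C$ and $\|\bar v\|_{(s)}\le C\rho$. By Minkowski's inequality, $EV^r\le C$ and $E\mathcal L(v)^r\le\mathcal L(\bar v)^r$. Applying Theorem 7(i) to $u$ and to $\bar v$ proves (10). ∎

**Proof of Theorem 2.** This is the two-point argument of Lepski (1990) and Brown and Low (1996). Write $\omega=\omega(\sqrt{(\log B)/n})$. We may assume $\omega^r>R_n^*$, since otherwise there is nothing to prove.

Choose $h\in B^\alpha_{p,q}(M)$ with $n\|h\|_2^2\le\log B$ and $\|h^{(m)}\|_{L^r(\mu)}\ge\omega/2$. The $(q\wedge1)$th power of the Besov norm is subadditive. So $f_1=f_0+\delta h\in B^\alpha_{p,q}(M)$ for some $\delta\in(0,1/2]$ depending only on $M'/M$ and $q$.

Let $F$ be the event that the estimate is at $L^r(\mu)$-distance at least $\delta\omega/4$ from $f_0^{(m)}$. Markov's inequality gives $P_{f_0}(F)\le(4/\delta)^r/B$. The likelihood ratio has second moment $\exp(n\delta^2\|h\|_2^2)\le B^{1/4}$. Hence
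$$P_{f_1}(F)^2\le(4/\delta)^rB^{-3/4}\le1/4$$
if $B_0$ is large. The risk at $f_1$ is then at least $(\delta\omega/4)^r/2$. ∎

**Proof of Theorem 3.** Let $\Omega$ be the event that $\|z_{<J}-u\|_2\le e_n$ for some $u$ with $[u]\le a$. By (7), $P(\Omega^c)\le e^{-2\gamma rJ}$.

Suppose that $\Omega$ occurs. On the levels $J^*\le j<J$ we have $[x+u]\le\sqrt2(1+a)\le2a$. Lemma 4(b) therefore gives $\hat J\le J^*$. So the errors on the levels $j<\hat J$ and $j\ge J$ are dominated entrywise by the arrays in (10).

On the levels $\hat J\le j<J$ the error is $-x$, and
$$x=\{(y-Ty)-u\}+\{Ty-(z-u)\}.$$
The first term has $[\,\cdot\,]\le3\sqrt2a$. By the definition of $\hat J$, the second has $\ell^2$ norm at most $2e_n$. Theorems 7(ii) and 1 now bound the expected loss on $\Omega$ by $CA_n$.

On $\Omega^c$, use that the error array is always dominated by $2|x|+|z_{<J}|$. We have $\mathcal L(x)\le C\rho\le C2^{J\gamma}$ and $E\mathcal L(z_{<J})^{2r}\le C2^{2J\gamma r}$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $O(n^{-r/2})$ to the risk. ∎

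**Proof of Theorem 4.** Let $j_n=\lfloor J/(2K+1)\rfloor$. Estimate $x$ by $y$ below level $j_n$, and by zero from level $J$ on. The first error satisfies $E\mathcal L(z_{<j_n})^r\le C2^{j_n\gamma r}\le C\Psi(\rho)$ by Lemma 1. The second is covered by (10).

Now restrict all arrays to $j_n\le j<J$. Let
$$\mathcal N=\Big\{u:\ \min_{[u^\circ]_\mu\le a}\|u-u^\circ\|_2\le C_0\sqrt J\ \text{ for all }\mu\in\mathcal M_n\Big\}.$$
By (7) and a union bound, we can fix $C_0=C_0(b,r,m)$ so that $P(z\notin\mathcal N)\le2^{-2\gamma rJ}$.

Call $\sigma\in\{i/j_n:0\le i\le(K+1)j_n\}$ *feasible* if some $x'$ satisfies $\|x'\|_{(\sigma)}\le\sqrt n$ and $y-x'\in\mathcal N$. Let $\hat\sigma$ be the largest feasible value. Let $\hat x$ be the lexicographically least element of the compact set of corresponding $x'$. If no value is feasible, put $\hat x=0$. This rule involves neither $\alpha$ nor $M$.

Put $M_1=\log_2(M\vee1)$. If $z\in\mathcal N$, the choice $x'=x$ shows that every grid value $\sigma\le s-M_1/j_n$ is feasible. Thus $\hat\sigma\ge s-(M_1+1)/j_n$ for large $n$, and
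$$\|\hat x\|_{(s)}\le2^{(M_1+1)J/j_n}\sqrt n\le C\rho .$$
Also, $\hat x-x=z-(y-\hat x)$ is a difference of two elements of $\mathcal N$. Theorems 7(ii) and 1 therefore bound the loss by $CA_n(\mu)$, for every $\mu\in\mathcal M_n$.

If $z\notin\mathcal N$, we still have $|\hat x_{jk}|\le\sqrt n$, so $\mathcal L(\hat x-x)\le C2^{2\gamma J}$. This event contributes $O(n^{-r/2})$, and (4) follows.

Finally, for the uniform distribution on $[t_1,t_2]$ the weights are proportional to the lengths of $[t_1,t_2]\cap\tilde I_{jk}$. All comparisons between them are determined by the positions of $t_1$, $t_2$, $t_1+t_2$ and $t_2-t_1$ relative to the grid $2^{-J}\mathbb Z$. This gives $O(n^4)$ block systems. Point masses give at most $2^J$ more. ∎

**Proof of Theorem 5.** Put
$$\epsilon=\sqrt{(\log n)/n},\quad h=\epsilon^{2\alpha/(1+2\alpha)},\quad S=\lfloor b_n\wedge\log n\rfloor,\quad N=\lfloor n^{1/(2+4\alpha)}\rfloor .$$
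Divide the points $i/(SN+1)$, $1\le i\le SN$, into $S$ groups of size $N$. For each set $\Gamma$ consisting of one point from every group, let $\mu_\Gamma$ be uniform on $\Gamma$. There are $N^S\le n^{b_n}$ such measures.

We first show that $A_n(\mu_\Gamma)=o(h^r)$ for smoothness $\alpha$, uniformly in $\Gamma$. Theorem 1 and Lemma 1 give $R_n^*\asymp n^{-r\alpha/(1+2\alpha)}=o(h^r)$.

Choose $j_1$ with $2^{j_1}\asymp SN$ such that no $\tilde I_{jk}$ with $j\ge j_1$ contains two of the points. Let $f$ be admissible for $\omega(\epsilon)$. Let $\epsilon_t^2$ be the sum of $\theta_{jk}^2$ over the pairs with $j\ge j_1$ and $t\in\tilde I_{jk}$. Then $\sum_t\epsilon_t^2\le\epsilon^2$, and
$$|f(t)|\le C2^{j_1/2}\epsilon+C\sum_j2^{j/2}\min(\epsilon_t,M2^{-js})\le o(h)+C\epsilon_t^{2\alpha/(1+2\alpha)} .$$
At most $\sqrt S$ of the $S$ points of $\Gamma$ have $\epsilon_t^2>\epsilon^2/\sqrt S$. Hence $\omega(\epsilon)=o(h)$.

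Now suppose that $\tilde f_n$ satisfies (4) for $\alpha'$. For that smoothness, $A_n\le C\epsilon^{2r\alpha'/(1+2\alpha')}$ by Lemma 1 and the same pointwise estimate. So there is $\eta>0$ such that $R_{\mu_\Gamma}(\tilde f_n,0)\le n^{-\eta}h^r$ for all $\Gamma$.

Choose $j$ with $2^{js}\asymp1/\epsilon$, and write $g_t=g_{jk}$ when $t\in I_{jk}$. For large $n$, the $g_t$ attached to our points have disjoint supports inside $[0,1]$. By Lemma 5, for small fixed $\delta$,
$$f_\Gamma=\delta\epsilon\sum_{t\in\Gamma}g_t\in B^\alpha_{\infty,\infty}(M).$$
On $\Gamma$ this function equals $h'=\delta\epsilon2^{j/2}\asymp h$.

Let $\bar P_t$ be the average of $P_{f_\Gamma}$ over $\Gamma\ni t$, and put $\delta'=\delta^2\|g\|_2^2$. Take $\delta$ so small that $\delta'<\min\{\eta,1/(2+4\alpha)\}$. Independence across groups gives
$$E_0(d\bar P_t/dP_0)^2=n^{\delta'}\{1+(n^{\delta'}-1)/N\}^{S-1}\le2n^{\delta'} .$$
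Let $F_t=\{|\tilde f_n(t)|\ge h'/2\}$. The average of $P_0(F_t)$ over the $SN$ points is $O(n^{-\eta})$. By the Cauchy–Schwarz inequality, the average of $\bar P_t(F_t)$ tends to zero. The average of $R_{\mu_\Gamma}(\tilde f_n,f_\Gamma)$ over $\Gamma$ is therefore at least $(h'/2)^r(1-o(1))$. So (4) fails for $\alpha$. ∎

### 7.3. Proof of the corollaries

**Proof of Corollary 1.** For $x\ge0$ put $H_j(x)=\max_{N\le2^j}N^{-x}\mu_j(N)$. For $x\ge1$ this equals $\mu_j(1)$.

For $x<1$, the $\ell^{1/(1-x)}$ norm of $(\mu(I_{jk}))_k$ lies between $H_j(x)$ and $(1+j)H_j(x)$. The first bound is Hölder's inequality. The second holds because the $N$th largest mass is at most $N^{x-1}H_j(x)$. Hence
$$d_\mu(x)=\liminf_j\{-j^{-1}\log_2H_j(x)\}.$$
This function is nondecreasing and 1-Lipschitz, so $\chi$ exists and is unique.

Let $\Psi_0(\rho)=\max\{2^{jr/2}\mu_j(N):2^{js}N^{1/p}\le\rho\}$. A configuration of cost at most $\rho$ has $O(\log\rho)$ levels. At each of them $\lambda_j^2=O(\log\rho)$ and $(S_j/N_j)\mu_j(N_j)\le\mu_j(S_j)$. Thus $\Psi_0\le\Psi\le C(\log\rho)^{1+r/2}\Psi_0$ for large $\rho$. Finally,
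$$\sup_{\rho\ge1}\rho^{-x}\Psi_0(\rho)=\sup_j2^{j(r/2-sx)}H_j(x/p),$$
which is finite for $x>\chi$ and infinite for $0\le x<\chi$. Now apply Theorem 1. ∎

**Proof of Corollary 2.** Scaling gives $\omega(t\epsilon)\le t\,\omega(\epsilon)$ for $t\ge1$. If $\|f\|_2\le n^{-1/2}$, then $[x]\le1$, so Theorems 7(i) and 1 give $\omega(n^{-1/2})^r\le CR_n^*$. This proves the first claim.

Take a configuration whose cost for $\alpha'$ is at most $M'\sqrt n$. Its levels with $2^j\le n^{1/(2+4\alpha)}$ have total value at most $Cn^{\kappa/4}$. The remaining levels have cost for $\alpha$ at most $M'n^{1/2-(\alpha'-\alpha)/(2+4\alpha)}$. By Lemma 1, the whole value is at most $Cn^{-\eta}\Psi(\rho)$ for some $\eta>0$, where $\Psi$ refers to $\alpha$. By Theorem 1, the hypothesis of Theorem 2 eventually holds with $f_0=0$ and $B=n^{\eta/2}$. The scaling inequality completes the proof. ∎

**Proof of Corollary 3.** Write $c_j$ and $V_j$ for the terms of the cost and of the value in (2). In all three cases $\mu_j(1)\asymp2^{-jd}$, with $d=0$ in (i). Put $\chi_0=(r/2-d)/s<r$, so that $\zeta=(r-\chi_0)/2$. A function $c\epsilon g_{jk}$ on the heaviest cell, with $2^{js}\asymp1/\epsilon$, gives
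$$\omega(\epsilon)^r\ge c\epsilon^{r-\chi_0}. \tag{11}$$

*Part (i).* One level with $S=N=1$ attains the order of the upper bound in Lemma 1. The inequality $|f(t)|\le C\epsilon+C\sum_j2^{j/2}\min(\epsilon,M2^{-js})$ shows that (11) is sharp.

*Part (ii) with $r\ge p(1+2\beta)$, and part (iii).* Here $p\le\chi_0<r$. Level $j$ of a function admissible for $\omega(\epsilon)$ has $L^r(\mu)$ norm at most $C2^{js\chi_0/r}\|\theta_j\|_r$. By interpolation,
$$\|\theta_j\|_r\le\min\{M2^{-js},\ \epsilon^{1-\vartheta}(M2^{-js})^\vartheta\},$$
where $\vartheta=0$ if $r\ge2$, and $\vartheta=p(2-r)/\{r(2-p)\}$ otherwise. Since $\vartheta<\chi_0/r<1$, the resulting bounds decrease geometrically on both sides of $2^{js}=1/\epsilon$. So (11) is again sharp, and only $\Psi$ remains to be computed.

Put $L=\log\rho$ in (ii) and $L=\log\log\rho$ in (iii). For configurations of cost at most $\rho$,
$$\lambda_j^{r-p}\mu_j(N_j)/N_j\le CL^{(r-p)/2}2^{-jd}. \tag{12}$$
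In (ii) this holds because $\lambda_j^2\le CL$. In (iii), a cell with $i$ digits equal to $1$ has mass $2^{-jd}\{\varpi/(1-\varpi)\}^i$, and at most $(j+1)^i$ cells have at most $i$ such digits. The $N$th largest mass is therefore at most $2^{-jd}N^{-c/L}$. So $\mu_j(N)/N\le C2^{-jd}N^{-c/L}$, which gives (12).

We now have the two bounds
$$V_j\le CL^{(r-p)/2}2^{js(\chi_0-p)}c_j^p,\qquad V_j\le C2^{js(\chi_0-r)}c_j^r .$$
Use the first when $2^{js}\le\rho/\sqrt L$ and the second otherwise. For $\chi_0>p$ this gives $\Psi(\rho)\le C\rho^{\chi_0}L^{(r-\chi_0)/2}$. For $\chi_0=p$ in (ii), Hölder's inequality over the $O(L)$ levels adds the factor $L^{(1-p/q)_+}$.

For the lower bounds, take one level with $2^{js}\asymp\rho/\sqrt L$ and $S_j=1$. Use $N_j=\lceil2^{jd}\rceil$ in (ii) and $N_j=j$ in (iii). In both cases $\lambda_j^2\asymp L$ and $\mu_j(N_j)/N_j\asymp2^{-jd}$, so the value has order $\rho^{\chi_0}L^{(r-\chi_0)/2}$.

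If $\chi_0=p<q$ in (ii), take instead all levels with $2^{jd/3}\le(\rho2^{-js})^p\le2^{jd/2}$. Their number has order $L$. Set
$$N_j=\lceil2^{jd}\rceil,\qquad S_j=\lfloor(c\rho2^{-js}L^{-1/2-1/q})^p\rfloor .$$
For small $c$ the cost is at most $\rho$, and each $V_j\asymp\rho^pL^{(r-p)/2-p/q}$. This matches the upper bound.

*Part (ii) with $r<p(1+2\beta)$.* Define $j_1$ by $2^{j_1(\beta+1/2)}=\rho$. One level $j=j_1-O(1)$, with $S_j=N_j=\lceil2^{jd}\rceil$, gives $\Psi(\rho)\ge c2^{j_1r/2}$. The levels $j\le j_1$ contribute at most $C2^{j_1r/2}$.

Higher levels occur only if $p<\infty$. For them,
$$V_j\le C2^{jr/2}\lambda_j^r(S_j/N_j)^\eta(S_j2^{-jd})^{1-\eta}\le C2^{jr/2}\,2^{-(j-j_1)p(\beta+1/2)(1-\eta)} .$$
For small $\eta>0$ this decreases geometrically. Thus $\Psi(\rho)\asymp2^{j_1r/2}=\rho^{r/(1+2\beta)}$.

It remains to show that adaptation is free. Let $f$ be admissible for $\omega(n^{-1/2})$, so that $\|x\|_2\le1$. We have $w_{jk}\le C2^{-jd}$ and $\sum_kw_{jk}\le C$. Hence, for $1\le u\le\infty$,
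$$\sum_kw_{jk}|x_{jk}|^r\le C(2^{-jd/u}\|x_j\|_u)^{u\wedge r}.$$
With $u=2$ the right side is at most $C2^{-jd/2}$. With $u=p$ it is at most $C2^{-(j-j_1)(\beta+1/2)(p\wedge r)}$, and $(\beta+1/2)(p\wedge r)>r/2$.

Use the first bound for $j\le(1+\eta)j_1$ and the second otherwise, with $\eta$ small. Summing the $L^r(\mu)$ norms of the levels gives $\omega(n^{-1/2})^r\le Cn^{-\eta'}R_n^*$ for some $\eta'>0$. Since $\omega(\sqrt{(\log n)/n})\le\sqrt{\log n}\,\omega(n^{-1/2})$, we conclude that $A_n\asymp R_n^*$. ∎
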